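\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\KL}{\mathcal{D}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\Ext}{\textsc{Extrapolate}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\polylog}{polylog}

\title{Computing Lewis weights from\\ well-conditioned leverage score queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for the $\ell_p$-Lewis weights of $A\in\R^{m\times n}$ repeatedly compute the leverage scores of $DA$ for diagonal matrices $D$. We determine how ill-conditioned $D$ has to be. Suppose that every $D$ has condition number at most $\kappa\ge2$, and let
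\[
K=\min\Big\{n,\ \big\lceil(m^{|1/2-1/p|}/\kappa)^{\vartheta}\big\rceil\Big\},
\qquad \vartheta=\min\Big\{1,\frac{2p}{p+2}\Big\}.
\]
For every fixed $p\ne2$ we estimate the Lewis weights to high precision from $\widetilde O(K)$ leverage score computations, each accurate to $\widetilde O(K)$ bits. For $m\ge2n$ we prove that $\Omega(K)$ bits are necessary, however many computations are made. We also prove that algorithms which treat the rows symmetrically need $\Omega(K)$ computations, even if these are exact. In particular, when $n=m^{\Omega(1)}$, the least condition number at which polylogarithmic precision suffices is $\widetilde\Theta(m^{|1/2-1/p|})$. This answers, in a sharp form, a question of Gribling, Sidford, and Zhang (2026) about controlling the range of $D$.
\end{abstract}

\section{Introduction}

\emph{Lewis weights} measure how much each row of a matrix contributes to the $\ell_p$ geometry of its column space \cite{Lew78}. They serve as sampling probabilities for $\ell_p$ subspace embeddings \cite{CP15} and as weights in interior point methods \cite{LS19,BLL21}. Throughout, $A\in\R^{m\times n}$ is \emph{non-degenerate}: it has rank $n$ and its rows $a_1^\top,\dots,a_m^\top$ are nonzero. Its \emph{leverage scores} are $\sigma(A)_i=a_i^\top(A^\top A)^{-1}a_i$.

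\begin{definition}[Lewis weights and their approximations \cite{CP15,GSZ26}]
Let $p\in(0,\infty)$, and write $W=\Diag(w)$ for $w\in\R^m_{>0}$. The $\ell_p$-Lewis weights $\sigma_p(A)$ are the unique positive solution of $w=\sigma(W^{\frac12-\frac1p}A)$. A vector $w\in\R^m_{>0}$, with $s=\sigma(W^{\frac12-\frac1p}A)$, is
\begin{itemize}
\item an \emph{$\eps$-estimate} if $(1-\eps)\sigma_p(A)\le w\le(1+\eps)\sigma_p(A)$;
\item a \emph{two-sided $\eps$-approximation} if $(1-\eps)s\le w\le(1+\eps)s$;
\item a \emph{one-sided $\eps$-approximation} if $s\le(1+\eps)w$ and $\|w\|_1\le(1+\eps)n$.
\end{itemize}
\end{definition}

The standard iterative algorithms use $A$ only to evaluate $\sigma(DA)$ for diagonal matrices $D$, and they are compared by the number of evaluations. These evaluations are not all alike. If $D$ is well-conditioned, a preconditioner for $A^\top A$ is also one for $A^\top D^2A$. If it is not, each evaluation is a new and possibly delicate numerical problem. We therefore treat the conditioning of $D$ as a resource.

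\begin{definition}[Query model]
A \emph{query} is a positive diagonal matrix $D$, and its \emph{range} is $\max_iD_{ii}/\min_iD_{ii}$. A \emph{$b$-bit answer} is any vector $s$ with $|s_i-\sigma(DA)_i|\le2^{-b}\sigma(DA)_i$ for all $i$. A \emph{$(\kappa,b)$-algorithm} knows $m,n,p$ and sees $A$ only through $b$-bit answers to queries of range at most $\kappa$. It must work for every non-degenerate $A$ and all valid answers. Its own arithmetic is exact, and $b=\infty$ means exact answers. The algorithm is \emph{symmetric} if it is deterministic and any two rows that have received the same answers so far get equal entries in the next query.
\end{definition}

The iterations of \cite{CP15,Lee16,GSZ26,Pad26} are all symmetric. They steer $D$ towards $W^{1/2-1/p}$ at the Lewis weights, a matrix whose range can be arbitrarily large. This leads to the question of this paper:
\begin{center}
\emph{How large must the range of $D$ be to estimate $\sigma_p(A)$,\\ and what does it cost to make do with less?}
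\end{center}

\subsection{Prior work}

Cohen and Peng \cite{CP15} gave a contractive iteration for $p<4$. Lee \cite{Lee16} obtained one-sided approximations for larger $p$ by averaging fixed-point iterates. For $\eps$-estimates with $p\ge4$, Fazel, Lee, Padmanabhan, and Sidford \cite{FLPS22} used $O(p^3\log(mp/\eps))$ queries, and Gribling, Sidford, and Zhang \cite{GSZ26} used $O(p^2\log(m/\eps))$. Padmanabhan \cite{Pad26} then showed that the plain fixed-point iteration needs only $O(p\log(pm/\eps))$ queries for every $p>2$, and that it tolerates relative error $O(\eps/(p^2\sqrt n))$. She reports that Li Chen found the same query bound independently.

In the iterations of \cite{CP15,Pad26} the second query is a power of $\sigma(A)$, so its range is not bounded by any function of $m$, $n$ and $\eps$. The authors of \cite{GSZ26} point out that the range affects the precision needed to evaluate leverage scores, and they leave its control as an open problem. A range of about $(m/\eps)^2$ is implicit in their first algorithm, which shrinks the entries of $D^2$ by a factor of at most $1-1/L$ in each of about $4L\log(m/\eps)$ steps. Keeping weights away from zero by a floor is also a familiar device, for instance in the regularized Lewis weights of \cite{BLL21}, but it changes the weights being computed. We know of no earlier lower bound on the range, and of no algorithm for estimates that respects a prescribed constant range.

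\subsection{Our results}

Our bounds are all expressed through one quantity. For $p\ne2$ and $\kappa\ge2$, let
\begin{equation}\label{eq:K}
\boxed{\quad K=\min\Big\{n,\ \Big\lceil\big(m^{|\frac12-\frac1p|}/\kappa\big)^{\vartheta}\Big\rceil\Big\},
\qquad
\vartheta=\begin{cases}1&\text{if }p>2,\\ \frac{2p}{p+2}&\text{if }p<2.\end{cases}\quad}
\end{equation}
We give two algorithms, one for each side of $p=2$. Both accept any prescribed range, independently of the target accuracy $\eps\in(0,\frac12]$.

\begin{theorem}\label{thm:large}
For $p>2$, Algorithm~\ref{alg:large} is a symmetric $(\kappa,b)$-algorithm that outputs an $\eps$-estimate of $\sigma_p(A)$. It makes $O(p^{3/2}K\log^2(pm/\eps))$ queries, with $b=O(p^{1/2}K\log^2(pm/\eps))$.
\end{theorem}

\begin{theorem}\label{thm:small}
For $0<p<2$, Algorithm~\ref{alg:small} is a symmetric $(\kappa,b)$-algorithm that outputs an $\eps$-estimate of $\sigma_p(A)$. The number of queries and $b$ are both $O_p(K\log^2(m/\eps))$.
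\end{theorem}

Two lower bounds match these up to the logarithmic factors. In both, $c_p>0$ depends only on $p$, and it is an absolute constant for $p>2$.

\begin{theorem}\label{thm:bits}
Let $m\ge2n$ and $K\ge1/c_p$. Suppose that a $(\kappa,b)$-algorithm, possibly randomized and with no limit on its number of queries, outputs a $\frac12$-estimate or a two-sided $\frac12$-approximation with probability greater than $\frac12$. Then $b\ge c_pK$.
\end{theorem}

\begin{theorem}\label{thm:queries}
Let $m\ge2n$ and $K\ge1/c_p$. A symmetric $(\kappa,\infty)$-algorithm that outputs a $\frac12$-estimate or a two-sided $\frac12$-approximation makes at least $c_pK$ queries on some input.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{ccccc}
\hline
$p$ & Range & Queries & Bits & Reference\\ \hline\hline
$p<4$ & unbounded & $\widetilde O(1)$ & $\widetilde O(1)$ & \cite{CP15}\\
$p\ge4$ & about $(m/\eps)^2$ (implicit) & $\widetilde O(1)$ & exact & \cite{GSZ26}\\
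$p>2$ & unbounded & $\widetilde O(1)$ & $\widetilde O(1)$ & \cite{Pad26}\\ \hline
$p\ne2$ & $m^{|1/2-1/p|}$ & $\widetilde O(1)$ & $\widetilde O(1)$ & this work\\
$p>2$ & $2$ & $\widetilde\Theta(m^{1/2-1/p})$ & $\widetilde\Theta(m^{1/2-1/p})$ & this work\\
$p<2$ & $2$ & $\widetilde\Theta(m^{(2-p)/(2+p)})$ & $\widetilde\Theta(m^{(2-p)/(2+p)})$ & this work\\ \hline
\end{tabular}
\caption{Computing $\eps$-estimates for fixed $p$. Tildes hide powers of $\log(m/\eps)$. In the last two lines $n\le m/2$ is at least the displayed power of $m$, and the lower bound on queries is for symmetric algorithms.}
\label{tab}
\end{table}

Table~\ref{tab} shows the two ends of the trade-off. Theorems~\ref{thm:large}--\ref{thm:bits} immediately identify the range that is needed at ordinary levels of precision.

\begin{corollary}\label{cor:threshold}
Fix $p\ne2$, and let $m^{\Omega(1)}\le n\le m/2$ and $m^{-O(1)}\le\eps\le\frac12$. The least range at which $\eps$-estimates can be computed from $\polylog(m)$-bit answers is $m^{|1/2-1/p|}$, up to a factor $\polylog(m)$.
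\end{corollary}

This threshold is the same for conjugate exponents, but the cost of going below it is not. At range $2$ the cost is $m^{1/4}$ for $p=4$ and $m^{1/5}$ for $p=4/3$. For $p=1$ it is $m^{1/3}$. The exponent $(2-p)/(2+p)$ also occurs in the iteration count of $\ell_p$ regression \cite{AKPS19}.

Finally, the range separates the notions of approximation between which \cite{GSZ26} converts. One-sided approximations need only a range that depends on the aspect ratio $m/n$.

\begin{proposition}\label{prop:one}
For $p>2$, a one-sided $\eps$-approximation can be computed from $O(\log(2m/n)/\eps)$ queries of range $(4m/(\eps n))^{1/2-1/p}$, answered to $\lceil\log_2(8/\eps)\rceil$ bits.
\end{proposition}

For $2n\times n$ matrices, range $9$ and $7$-bit answers thus give a one-sided $0.1$-approximation. By Theorem~\ref{thm:bits}, turning it into a two-sided $\frac12$-approximation at the same range takes $\Omega(n^{1/2-1/p})$ bits.

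\subsection{Approach}

Suppose we need the leverage scores for a badly conditioned weighting $v$. We clip $v$ to a weighting $u$ of admissible range and query a few points $u+zv$. As a function of $z$, each row's answer is a Stieltjes transform of a measure on the spectrum of $(A^\top UA)^{-1}A^\top VA$. From $2k$ values we can reach the accuracy of $k$ steps of preconditioned conjugate gradients, for all rows at once. The underlying tools are Gauss quadrature for quadratic forms \cite{GM10} and multipoint Pad\'e approximation \cite{GL78}. We give a variational version that tolerates errors in the answers.

It then remains to run a Lewis weight iteration whose iterates all have a good spectrum. For $p>2$ we add a decreasing floor to the iteration analyzed in \cite{Pad26}. This keeps the condition number at $O_p(1+m^{1-2/p}/\kappa^2)$, however small $\eps$ is. For $p<2$ we make the Cohen--Peng iteration monotone and show that only a few eigenvalues can be large. Conjugate gradients removes each large outlier in one step \cite{AL86}, and this is the source of the exponent $\vartheta<1$.

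For the lower bounds we embed an $\ell\times\ell$ matrix $B$ in a larger matrix, with $\ell=\Theta(K)$. The Lewis weights reveal whether $B$ is singular, whereas every admissible query is dominated by the other rows. For Theorem~\ref{thm:bits}, $B$ is a cycle with one unknown sign, which affects the answers only by $2^{-\Omega(\ell)}$. Cycles have been used to hide information in this way in lower bounds for learning determinantal processes \cite{UBMR17} and for spectrum approximation \cite{JMSS23}. For Theorem~\ref{thm:queries} we perturb a Chebyshev polynomial after seeing the queries, in the tradition of \cite{Nem92}.

\subsection{Preliminaries: paper organization and notation}

Section~\ref{sec:ext} develops the extrapolation procedure, and Sections~\ref{sec:large} and~\ref{sec:small} apply it. Section~\ref{sec:lower} proves the lower bounds and Proposition~\ref{prop:one}. Standard facts are collected in Appendix~\ref{sec:app}.

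\paragraph{General notation.}
Products, powers, maxima and inequalities of vectors are entrywise, and $\preceq$ is the Loewner order. For a polynomial $f$, the norms $\|f\|_1$ and $\|f\|_2$ are those of its coefficient vector. The Chebyshev polynomial of degree $d$ is $\Ch_d$.

\paragraph{Lewis weight notation.}
For $v\in\R^m_{>0}$ and $V=\Diag(v)$ we put
\[
H(v)=A^\top VA,\qquad R_i(v)=a_i^\top H(v)^{-1}a_i,\qquad \sigma_i(v)=v_iR_i(v).
\]
To \emph{query $v$} means to query $D=V^{1/2}$, which is admissible if $\max_iv_i\le\kappa^2\min_iv_i$. We write $\gamma=1-\frac2p$, and $\nu=-\gamma$ when $p<2$. We also write $w_*=\sigma_p(A)$, $v_*=w_*^\gamma$ and $H_*=H(v_*)$. Thus
\[
w_*=\sigma(v_*)=R(v_*)^{p/2}\le\ones,\qquad \|w_*\|_1=n.
\]

\section{Extrapolating leverage scores}\label{sec:ext}

This section shows how to recover $R(v)$ from queries that all lie between $u$ and $2u$. The cost depends only on how well $H(u)$ preconditions $H(v)$.

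\begin{proposition}\label{prop:ext}
Let $u,v\in\R^m_{>0}$ with $v\le u$. Let $\mu\in(0,1]$, $\lambda\ge2$, $\eta\in(0,\frac12]$, and let $h\ge0$ be an integer. Suppose that all eigenvalues of $H(u)^{-1}H(v)$ are at least $\mu$, and that at most $h$ of them exceed $\lambda\mu$. Put
\[
k=\min\big\{n,\ h+\lceil\sqrt\lambda\ln(8/\eta)\rceil\big\},\qquad
b=\Big\lceil 2k\log_2\frac{12}{\mu}+\log_2\frac{32(k+2)}{\eta}\Big\rceil .
\]
There is a procedure $\Ext(u,v,\mu,\lambda,h,\eta)$ that takes $b$-bit answers to the queries $u+\frac{j}{2k}v$, $j\in[2k]$, and returns $\widetilde R$ with
\[
(1-\eta)R(v)\le\widetilde R\le R(v).
\]
It computes $\widetilde R_i$ from $u_i$, $v_i$ and the answers for row $i$ by solving a $k\times k$ linear system.
\end{proposition}

We need two lemmas about polynomials. The first is the usual conjugate gradient polynomial, with a bound on its coefficients. The procedure does not need to know it.

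\begin{lemma}\label{lem:poly}
Under the hypotheses of Proposition~\ref{prop:ext}, there is a polynomial $r$ of degree at most $k$ with $r(0)=1$, $\|r\|_1\le(2/\mu)^k$, and $r(x)^2\le\eta/2$ at every eigenvalue $x$ of $H(u)^{-1}H(v)$.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_n$ be the eigenvalues. If $k=n$, take $r(x)=\prod_l(1-x/x_l)$. Otherwise let $d=k-h$ and take
\[
r(x)=\frac{\Ch_d\big(\frac{\lambda+1-2x/\mu}{\lambda-1}\big)}{\Ch_d\big(\frac{\lambda+1}{\lambda-1}\big)}\prod_{l:\,x_l>\lambda\mu}\Big(1-\frac{x}{x_l}\Big).
\]
This vanishes at the eigenvalues above $\lambda\mu$. On $[\mu,\lambda\mu]$ each factor of the product lies in $[0,1]$, and the denominator is at least $\frac12\big(\frac{\sqrt\lambda+1}{\sqrt\lambda-1}\big)^d\ge\frac12e^{2d/\sqrt\lambda}$. Hence $|r|\le2(\eta/8)^2$ on this interval. In both cases all roots of $r$ are real and at least $\mu$, so $\|r\|_1\le(1+1/\mu)^k\le(2/\mu)^k$.
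\end{proof}

\begin{lemma}\label{lem:pf}
Let $z_j=\frac j{2k}$ and $\omega(x)=\prod_{j\in[2k]}(1+z_jx)$. Every polynomial $f$ of degree less than $2k$ satisfies
\[
\frac{f(x)}{\omega(x)}=\sum_{j\in[2k]}\frac{c_j(f)}{1+z_jx},
\qquad\text{where }c_j\text{ is linear and }\sum_j|c_j(f)|\le6^{2k}\|f\|_1 .
\]
\end{lemma}

\begin{proof}
Write $M=2k$. Partial fractions give $c_j(f)=z_j^{M-1}f(-1/z_j)/\prod_{l\ne j}(z_j-z_l)$. The numerator is at most $\|f\|_1$ in absolute value, because $z_j\le1$. The denominator has absolute value $(j-1)!\,(M-j)!/M^{M-1}$. Summing over $j$ gives at most $2^{M-1}M^M\|f\|_1/M!\le(2e)^M\|f\|_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
Fix a row $i$ and write $R=R_i(v)$. The eigenvalues $x_l$ of $H(u)^{-1/2}H(v)H(u)^{-1/2}$ lie in $[\mu,1]$. Let $y_l$ be the squared coordinates of $H(u)^{-1/2}a_i$ in an orthonormal eigenbasis, and let $Y=\sum_ly_l$. Then
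\[
R=\sum_l\frac{y_l}{x_l}\ge Y,\qquad
R_i(u+z_jv)=\sum_l\frac{y_l}{1+z_jx_l}\in[Y/2,\,Y].
\]
Dividing the $j$-th answer by $u_i+z_jv_i$ gives a number $\rho_j$ within $2^{-b}Y$ of $R_i(u+z_jv)$, and $Y/4\le\rho_1\le2Y$. For $\deg f<2k$ define
\[
L(f)=\sum_ly_l\frac{f(x_l)}{\omega(x_l)},\qquad
\widetilde L(f)=\sum_jc_j(f)\rho_j,\qquad
E=4\cdot2^{-b}6^{2k}\rho_1 .
\]
Both $\widetilde L$ and $E$ can be computed from the answers. By Lemma~\ref{lem:pf},
\begin{equation}\label{eq:Lerr}
|\widetilde L(f)-L(f)|\le E\|f\|_1,\qquad E\le8\cdot2^{-b}6^{2k}R .
\end{equation}

Let $q$ be a polynomial of degree at most $k$ with $q(0)=1$. Then $f_q=(\omega-q^2)/x$ is a polynomial of degree less than $2k$, and
\begin{equation}\label{eq:Lq}
L(f_q)=R-\sum_l\frac{y_l}{x_l}\cdot\frac{q(x_l)^2}{\omega(x_l)},\qquad
\|f_q\|_1\le4^k+(k+1)\|q\|_2^2 .
\end{equation}
The procedure returns $\widetilde R_i=\max_qJ(q)$, where
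\[
J(q)=\widetilde L(f_q)-E\big(4^k+(k+1)\|q\|_2^2\big).
\]
By \eqref{eq:Lerr} and \eqref{eq:Lq}, $J(q)\le L(f_q)\le R$ for every $q$. So $J$ is a quadratic function of $k$ free coefficients that is bounded above. It is therefore concave, and its maximum is found by solving the linear system $\nabla J=0$.

For the lower bound take $q=r$ from Lemma~\ref{lem:poly}. Since $\omega(x_l)\ge1$, we have $L(f_r)\ge(1-\eta/2)R$. Hence
\[
J(r)\ge\Big(1-\frac\eta2\Big)R-2E(k+2)\Big(\frac2\mu\Big)^{2k}
\ge\Big(1-\frac\eta2-16(k+2)2^{-b}\Big(\frac{12}\mu\Big)^{2k}\Big)R\ge(1-\eta)R .\qedhere
\]
\end{proof}

\section{An algorithm for $p>2$}\label{sec:large}

Here we prove Theorem~\ref{thm:large}. Progress is measured by the unnormalized relative entropy
\[
\KL(w)=\sum_{i}w_{*i}\,\phi(w_i/w_{*i})=\sum_iw_{*i}\ln\frac{w_{*i}}{w_i}+\|w\|_1-n,
\qquad \phi(x)=x-1-\ln x .
\]

\subsection{Properties of the fixed-point map}

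Part (a) of the next lemma is the contraction of \cite[Lemma~2.1]{Pad26}, stated without normalizing $w$. Part (c) appears in the proof of \cite[Lemma~3.5]{CP15}. We include short proofs.

\begin{lemma}\label{lem:kl}
Let $p>2$, $w\in\R^m_{>0}$ and $v=w^\gamma$.
\begin{enumerate}
\item[(a)] $\KL(\sigma(v))\le\gamma\KL(w)$.
\item[(b)] If $\KL(w)\le\Delta\le1$, then $e^{-3\sqrt\Delta}H_*\preceq H(v)\preceq e^{3\sqrt\Delta}H_*$.
\item[(c)] $H(\ones)\preceq m^\gamma H_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi=\ln\det H$ and $G=\sum_iw_{*i}\phi(v_i/v_{*i})$. Since $x^\gamma-1\le\gamma(x-1)$, we have $G\le\gamma\KL(w)$.

For (a), let $s=\sigma(v)$ and $v'=vw_*/s$. Three applications of Lemma~\ref{lem:logdet} give $\psi(v')\le\psi(v)$ and
\[
\KL(s)+\sum_iw_{*i}\ln\frac{v_i}{v_{*i}}\le\psi(v')-\psi(v_*)\le\psi(v)-\psi(v_*)\le\sum_iw_{*i}\Big(\frac{v_i}{v_{*i}}-1\Big).
\]
Thus $\KL(s)\le G$.

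For (b), let $x_l$ be the eigenvalues of $H_*^{-1}H(v)$. Their sum is $\sum_iw_{*i}v_i/v_{*i}$. By Lemma~\ref{lem:logdet}, $\sum_l\ln x_l\ge\sum_iw_{*i}\ln(v_i/v_{*i})$. So $\sum_l\phi(x_l)\le G\le\Delta$, and Lemma~\ref{lem:phi} applies to each $x_l$.

For (c), suppose $x^\top H_*x=1$. Then $(a_i^\top x)^2\le R_i(v_*)=w_{*i}^{2/p}$, so $\|Ax\|_p^p\le\sum_iv_{*i}(a_i^\top x)^2=1$. H\"older's inequality gives $\|Ax\|_2^2\le m^\gamma$.
\end{proof}

\subsection{Applying extrapolation}

Algorithm~\ref{alg:large} lowers its floor at the same rate as its bound on $\KL$. In the early iterations the floor keeps $H(v)$ large. In the later ones, closeness to $H_*$ does.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Lewis weights at range $\kappa$, for $p>2$}\label{alg:large}
\KwIn{query access to $A$, $p>2$, $\kappa\ge2$, $\eps\in(0,\frac12]$}
Let $\Delta_t=m(1-\frac1p)^t$, and let $T$ be the least integer with $\Delta_T\le(\frac{\eps}{12p})^2$.\;
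Set $\eta=\Delta_T/(4pn)$, $\lambda=2+22pm^\gamma/\kappa^2$ and $w^{(0)}=\ones$.\;
\For{$t=0,1,\dots,T$}{
$v^{(t)}\gets(w^{(t)})^\gamma$ and $u^{(t)}\gets\max\{v^{(t)},2/\kappa^2\}$\;
$\widetilde R^{(t)}\gets\Ext(u^{(t)},v^{(t)},1/\lambda,\lambda,0,\eta)$\;
$w^{(t+1)}\gets\max\{v^{(t)}\widetilde R^{(t)},\ \Delta_t/(2pm)\}$\;
}
Return $\widehat w=(\widetilde R^{(T)})^{p/2}$.
\end{algorithm}

\begin{lemma}\label{lem:inv-large}
For $0\le t\le T$ we have
\begin{equation}\label{eq:inv}
w^{(t)}\le\ones,\qquad \KL(w^{(t)})\le\Delta_t,\qquad H(\ones)\preceq11pm^\gamma H(v^{(t)}).
\end{equation}
Moreover, the call in iteration $t$ satisfies the hypotheses of Proposition~\ref{prop:ext}, and its queries have range at most $\kappa$.
\end{lemma}

\begin{proof}
For $t=0$, \eqref{eq:inv} holds because $w_*\le\ones$ implies $\KL(\ones)\le m$. Assume \eqref{eq:inv} for some $t$. Then $v^{(t)}\le u^{(t)}$ and
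\[
H(u^{(t)})\preceq H(v^{(t)})+\tfrac2{\kappa^2}H(\ones)\preceq\lambda H(v^{(t)}),
\]
so the call is valid. The entries of $u^{(t)}$ lie in $[2/\kappa^2,1]$. Those of the queries therefore lie in $[2/\kappa^2,2]$, which is admissible.

Now let $t<T$ and $s=\sigma(v^{(t)})$. By Proposition~\ref{prop:ext},
\[
(1-\eta)s\le w^{(t+1)}\le\max\{s,\Delta_t/(2pm)\}\le\ones .
\]
With Lemma~\ref{lem:kl}(a) this gives
\[
\KL(w^{(t+1)})\le\KL(s)+2n\eta+\frac{\Delta_t}{2p}\le\Big(1-\frac2p\Big)\Delta_t+\frac{\Delta_t}{p}=\Delta_{t+1}.
\]
If $\Delta_{t+1}\ge1$, then $w^{(t+1)}\ge1/(2pm)$, so $H(\ones)\preceq(2pm)^\gamma H(v^{(t+1)})$. If $\Delta_{t+1}<1$, parts (b) and (c) of Lemma~\ref{lem:kl} give $H(\ones)\preceq e^3m^\gamma H(v^{(t+1)})$. Both $(2p)^\gamma$ and $e^3$ are at most $11p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
By Lemmas~\ref{lem:inv-large} and~\ref{lem:kl}(b), $|\ln(R_i(v^{(T)})/R_i(v_*))|\le\eps/(4p)$ for all $i$. Since $\eta\le\eps/(4p)$,
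\[
\Big|\ln\frac{\widehat w_i}{w_{*i}}\Big|\le\frac p2\Big(\frac\eps{4p}+2\eta\Big)\le\frac\eps2 .
\]
So $\widehat w$ is an $\eps$-estimate. We have $T=O(p\log(pm/\eps))$ and $\Delta_T\ge\frac12(\frac\eps{12p})^2$, so $\log(1/\eta)=O(\log(pm/\eps))$. Each call has
\[
k\le\min\{n,\lceil\sqrt\lambda\ln(8/\eta)\rceil\}=O\big(\sqrt p\,K\log(pm/\eps)\big),
\]
and $\log\lambda=O(\log(pm))$. The bounds on the number of queries and on $b$ follow. The entry of row $i$ in each query depends only on the earlier answers for row $i$, so the algorithm is symmetric.
\end{proof}

\begin{remark}
If $\kappa\ge(2pm/\Delta_T)^{\gamma/2}=O(p^3m/\eps^2)^{1/2-1/p}$, then every $v^{(t)}$ is itself admissible. One query with $2^{-b}\le\eta/2$, its answer divided by $(1+2^{-b})v^{(t)}$, can then replace each call. At this range the algorithm needs only the $O(p\log(pm/\eps))$ queries of \cite{Pad26}.
\end{remark}

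\section{An algorithm for $p<2$}\label{sec:small}

Here we prove Theorem~\ref{thm:small}. Recall that $\nu=\frac2p-1>0$. We use the Cohen--Peng map
\[
F(w)=R(w^{-\nu})^{p/2}.
\]
It is order-preserving, it satisfies $F(cw)=c^{1-p/2}F(w)$ for $c>0$, and $F(w_*)=w_*$. The inequality $F(w)\le w$ is equivalent to $\sigma(w^{-\nu})\le w$. Algorithm~\ref{alg:small} maintains this inequality despite the errors in the answers.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Lewis weights at range $\kappa$, for $p<2$}\label{alg:small}
\KwIn{query access to $A$, $0<p<2$, $\kappa\ge2$, $\eps\in(0,\frac12]$}
Set $\eta=\eps/18$, $\tau=\eta/m$, $T=\lceil\frac2p\ln(\frac1\eta\ln\frac1\tau)\rceil$ and $w^{(0)}=\ones$.\;
Set $\mu=\tau^\nu$, $h=\lceil(m^{\nu/2}/\kappa)^{2/(2+\nu)}\rceil$ and $\lambda=2^{2+\nu}h^2$.\;
\For{$t=0,1,\dots,T$}{
$v\gets(w^{(t)})^{-\nu}$ and $u\gets\min\{v,\kappa^2/2\}$\;
$y^{(t)}\gets\big(\frac{\mu}{1-\eta}\,\Ext(u,\mu v,\mu,\lambda,h,\eta)\big)^{p/2}$\;
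$w^{(t+1)}\gets\min\{w^{(t)},\max\{y^{(t)},\tau\}\}$\;
}
Return $y^{(T)}$.
\end{algorithm}

Since $\nu/2=|\frac12-\frac1p|$ and $2/(2+\nu)=\vartheta$, we have $K=\min\{n,h\}$.

\subsection{Few eigenvalues are large}

\begin{lemma}\label{lem:outliers}
Let $w\in[\tau,1]^m$ satisfy $F(w)\le w$, and put $v=w^{-\nu}$ and $u=\min\{v,\kappa^2/2\}$. Then $\Ext(u,\mu v,\mu,\lambda,h,\eta)$ satisfies the hypotheses of Proposition~\ref{prop:ext}, and its queries have range at most $\kappa$.
\end{lemma}

\begin{proof}
We have $\mu v\le\ones\le u\le v$. The queries have entries in $[1,\kappa^2]$, and $H(\mu v)\succeq\mu H(u)$. It remains to show that at most $h$ eigenvalues of $H(u)^{-1}H(v)$ exceed $\lambda$.

Let $S=\{i:w_i<h/(2m)\}$ and $H_S=\sum_{i\in S}v_ia_ia_i^\top$. Then
\[
\tr\big(H(v)^{-1}H_S\big)=\sum_{i\in S}\sigma_i(v)\le\sum_{i\in S}w_i\le h/2 .
\]
So at most $h$ eigenvalues of $H(v)^{-1}H_S$ exceed $\frac12$. On a subspace of codimension at most $h$ we therefore have $x^\top H(v)x\le2\sum_{i\notin S}v_i(a_i^\top x)^2$.

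For $i\notin S$ we have $v_i\le(2m/h)^\nu$. Since $h^{2+\nu}\ge m^\nu/\kappa^2$,
\[
\frac{v_i}{u_i}\le\max\Big\{1,\frac{2(2m/h)^\nu}{\kappa^2}\Big\}\le2^{1+\nu}h^2=\frac\lambda2 .
\]
Hence $x^\top H(v)x\le\lambda\,x^\top H(u)x$ on the subspace, and the Courant--Fischer theorem finishes the proof.
\end{proof}

\subsection{Convergence of Algorithm~\ref{alg:small}}

\begin{lemma}\label{lem:inv-small}
For $0\le t\le T$ we have $w^{(t)}\in[\tau,1]^m$ and $w_*\le F(w^{(t)})\le w^{(t)}$. Moreover,
\begin{equation}\label{eq:y}
F(w^{(t)})\le y^{(t)}\le(1-\eta)^{-p/2}F(w^{(t)}).
\end{equation}
\end{lemma}

\begin{proof}
The first two claims hold for $t=0$, because $w_*\le\ones$ and $F(\ones)=\sigma(A)^{p/2}\le\ones$. Suppose they hold for $t$. Then Lemma~\ref{lem:outliers} and Proposition~\ref{prop:ext} give \eqref{eq:y}, since $\mu R(\mu v)=R(v)$. By the update rule, $w^{(t+1)}\in[\tau,1]^m$ and
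\[
w_*\le F(w^{(t)})\le w^{(t+1)}\le w^{(t)}.
\]
Applying $F$ yields $w_*\le F(w^{(t+1)})\le F(w^{(t)})\le w^{(t+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $\bar w=\max\{w_*,\tau\}$. Since $v_{*i}a_ia_i^\top\preceq w_{*i}H_*$,
\[
H(\bar w^{-\nu})\succeq H_*-\sum_{i:\,w_{*i}<\tau}v_{*i}a_ia_i^\top\succeq(1-m\tau)H_*=(1-\eta)H_* .
\]
So $F(\bar w)\le(1-\eta)^{-p/2}w_*$. Let $d_t\ge0$ be least with $w^{(t)}\le e^{d_t}\bar w$; thus $d_0\le\ln(1/\tau)$. By Lemma~\ref{lem:inv-small} and the homogeneity of $F$,
\[
w_*\le y^{(t)}\le(1-\eta)^{-p}e^{(1-p/2)d_t}w_*\le e^{(1-p/2)d_t+2p\eta}w_* .
\]
It follows that $d_{t+1}\le(1-\frac p2)d_t+2p\eta$, and hence $d_T\le e^{-pT/2}\ln(1/\tau)+4\eta\le5\eta$. Therefore $w_*\le y^{(T)}\le e^{9\eta}w_*\le(1+\eps)w_*$.

Each call has $k=O_p(K\log(1/\eps))$. Both $T$ and $\log(1/\mu)$ are $O_p(\log(m/\eps))$, which gives the stated bounds. Symmetry holds as for Algorithm~\ref{alg:large}.
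\end{proof}

\section{Lower bounds}\label{sec:lower}

We first build a family of matrices whose Lewis weights detect whether a hidden block is singular (Section~\ref{sec:hard}). We then hide that block from inexact queries (Section~\ref{sec:bits}) and from exact symmetric queries (Section~\ref{sec:exact}). Section~\ref{sec:one} treats one-sided approximations.

Let $C=2^{2/p+|\gamma|}\ge2$. Call $w\in\R^m_{>0}$ \emph{balanced} for $A$ if
\[
w/C\le\sigma(w^\gamma)\le Cw .
\]
Two-sided $\frac12$-approximations are balanced. So are $\frac12$-estimates: the ratio $\sigma_i(w^\gamma)/w_i=w_i^{-2/p}R_i(w^\gamma)$ equals $1$ at $w_*$, and it changes by at most a factor $C$ when each entry of $w$ changes by at most a factor $2$. It thus suffices to prove lower bounds for finding a balanced vector.

\subsection{The hard matrices}\label{sec:hard}

Let $\theta=4\kappa^2$, let $\ell$ and $N$ be positive integers, and let $B\in\R^{\ell\times\ell}$ have nonzero rows $\beta_1,\dots,\beta_\ell$. The matrix $A(B)$ has the following rows for each $j\in[\ell]$.
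\begin{itemize}
\item If $p>2$, there are $\ell$ columns. The rows are one \emph{edge} $\beta_j$ and $N$ \emph{anchors} $\sqrt{\theta/N}\,e_j$.
\item If $p<2$, there are $2\ell$ columns. The rows are $N$ \emph{edges} $(\beta_j/\sqrt N,0)$, two \emph{anchors} $(\sqrt{\theta/2}\,e_j,\pm e_j)$, and one \emph{probe} $(\xi e_j,0)$, where $\xi^2=\theta\ell^{-\nu}$.
\end{itemize}
In both cases $A(B)$ is non-degenerate. Call $B$ \emph{regular} if it is invertible and every row and every column of $B^{-1}$ has squared norm at most $\ell/2$. We will assume that
\begin{equation}\label{eq:cond}
(N\ell)^\gamma\ge2C^3\theta\ell^2\quad\text{if }p>2,\qquad\quad
N^\nu>(2C^2)^{2/p}\theta\ell^2\quad\text{if }p<2 .
\end{equation}

\begin{lemma}\label{lem:sep}
Assume \eqref{eq:cond}. If $B_-$ is singular and $B_+$ is regular, then no vector is balanced for both $A(B_-)$ and $A(B_+)$.
\end{lemma}

\begin{proof}
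Suppose that $w$ is balanced for both, and let $v=w^\gamma$. Parallel rows have total leverage score at most $1$, and hence total $w$-weight at most $C$. We use Lemma~\ref{lem:basic} throughout.

\emph{The case $p>2$.} In $A(B_-)$ the edges span at most $\ell-1$ dimensions, so the anchors have total leverage score at least $1$. Their total $w$-weight $\Sigma$ is therefore at least $1/C$.

Now consider $A(B_+)$. By concavity, the average of $v$ over the $N$ anchors with a given index is at most $(C/N)^\gamma$. Let $w_j,v_j$ be the entries for the edge $\beta_j$, and let $x=B_+^{-1}e_j$. Then $\beta_j^\top x=1$, and the other edges are orthogonal to $x$. Condition \eqref{eq:cond} implies $\theta\ell N^{-\gamma}\le1/(2C^3)$, so
\[
x^\top H(v)x\le v_j+\theta(C/N)^\gamma\frac\ell2\le v_j+\frac1{4C^2}.
\]
Thus $Cw_j\ge v_j/(v_j+\frac1{4C^2})$, that is, $Cw_j+w_j^{1-\gamma}/(4C)\ge1$. As $w_j\le C$, this forces $w_j\ge1/(2C)$, and so $v_j\ge1/(2C)$.

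Consequently $H(v)\succeq B_+^\top B_+/(2C)$. Every anchor $i$ then has $R_i(v)\le C\theta\ell/N$, and hence $w_i^{2/p}\le CR_i(v)\le C^2\theta\ell/N$. There are $N\ell$ anchors, so
\[
\Sigma^{2/p}\le C^2\theta\ell^2(N\ell)^{-\gamma}\le\frac1{2C}.
\]
Since $p>2$, this gives $\Sigma\le1/(2C)$, a contradiction.

\emph{The case $p<2$.} Consider $A(B_+)$ first. By convexity, the average of $v$ over the $N$ edges with a given index is at least $(N/C)^\nu$. So $(x,z)^\top H(v)(x,z)\ge(N/C)^\nu\|B_+x\|^2$ for all $x,z\in\R^\ell$. Every probe $i$ therefore has $R_i(v)\le\xi^2(C/N)^\nu\ell/2$. Using $w_i^{2/p}\le CR_i(v)$ and $1+\nu=2/p$, we get
\[
w_i\le\bar w,\qquad\text{where }\bar w^{2/p}=\frac{C^{2/p}\xi^2\ell}{2N^\nu}.
\]
By \eqref{eq:cond} and the choice of $\xi$, we have $C\ell\bar w\le\frac12$.

Now consider $A(B_-)$. The two anchors with index $j$ are the only rows not orthogonal to $(0,e_j)$, so their leverage scores sum to at least $1$. One of them thus has $w$-weight at least $1/(2C)$, and so $v$-weight at most $(2C)^\nu$. Let $x$ be a unit vector with $B_-x=0$. Choose $z_j=\pm\sqrt{\theta/2}\,x_j$ so that the other anchor with index $j$ is orthogonal to $(x,z)$.

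In the sum $(x,z)^\top H(v)(x,z)$, the edges contribute nothing and the anchors contribute at most $\Theta=2\theta(2C)^\nu$. The probes contribute some $\Pi\ge\xi^2\bar w^{-\nu}$. The total leverage score of the probes is at least $\Pi/(\Pi+\Theta)$, and it is at most $C\ell\bar w\le\frac12$. Hence $\Pi\le\Theta$, and then $\Pi\le2\Theta C\ell\bar w$. It follows that
\[
\xi^2\le2\Theta C\ell\,\bar w^{2/p}=\xi^2\cdot\frac{(2C^2)^{2/p}\theta\ell^2}{N^\nu},
\]
which contradicts \eqref{eq:cond}.
\end{proof}

\begin{lemma}\label{lem:param}
There is a constant $c>0$, depending only on $p$ and absolute for $p>2$, with the following property. If $m\ge2n$, $4\le\ell\le cK$ and $N=\lfloor m/(4\ell)\rfloor$, then \eqref{eq:cond} holds, and $A(B)$ has at most $m/2$ rows and at most $n/2$ columns.
\end{lemma}

\begin{proof}
Take $c\le\frac18$. Then $\ell\le n/8\le m/16$. This gives $2\ell\le n/2$, $(N+3)\ell\le m/2$ and $N\ell\ge m/8$. Also $K>1$, so $\ell\le2c\,(m^{|\gamma|/2}/\kappa)^\vartheta$.

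If $p>2$, then $C=2$ and $2C^3\theta\ell^2\le256c^2m^\gamma$, whereas $(N\ell)^\gamma\ge m^\gamma/8$. So $c=1/50$ works. If $p<2$, then $\kappa^2\ell^{2+\nu}\le(2c)^{2+\nu}m^\nu$. Hence $N^\nu\ge8^{-\nu}(2c)^{-2-\nu}\kappa^2\ell^2$, and any small enough $c$ works.
\end{proof}

We put $c_p=c/8$ and assume $K\ge1/c_p$. From now on $\ell$ is the largest power of two with $\ell\le cK$, so that $\ell\ge8$ and $\ell>4c_pK$, and $N$ is as in Lemma~\ref{lem:param}. To obtain an $m\times n$ input, we take the direct sum of $A(B)$ with a fixed non-degenerate matrix. Leverage scores and balancedness decouple over a direct sum, so we ignore the second summand. We scale each query so that its entries lie in $[1,\kappa^2]$.

\subsection{A lower bound on precision}\label{sec:bits}

Let $B_\pm$ have rows $\beta_j=e_j-e_{j+1}$ for $j<\ell$, and $\beta_\ell=e_\ell\pm e_1$. The rows of $B_-$ sum to zero, so $B_-$ is singular. The vector whose first $j$ entries are $\frac12$ and whose other entries are $-\frac12$ is the $j$-th column of $B_+^{-1}$. So $B_+$ is regular.

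\begin{lemma}\label{lem:cycle}
For $v\in[1,\kappa^2]^m$, let $\sigma^\pm$ be the leverage scores of $V^{1/2}A(B_\pm)$. Then $|\sigma_i^--\sigma_i^+|\le2^{2-\ell}\sigma_i^+$ for every row $i$.
\end{lemma}

\begin{proof}
Let $\Pr_\pm$ be the volume sampling distribution of $V^{1/2}A(B_\pm)$, as in Lemma~\ref{lem:volume}. Call a set $S$ of rows \emph{closed} if it contains an edge with each index $j\in[\ell]$.

If $S$ is closed, the corresponding rows of $A(B_-)$ are linearly dependent. If $S$ contains no edge with index $\ell$, then $S$ selects the same rows in both matrices. If $S$ contains no edge with some index $j<\ell$, negate columns $1,\dots,j$, and for $p<2$ also columns $\ell+1,\dots,\ell+j$. This maps each selected row of $A(B_+)$ to plus or minus the corresponding row of $A(B_-)$. So the two squared determinants agree whenever $S$ is not closed. Therefore $\Pr_-$ is $\Pr_+$ conditioned on $S$ not being closed, and
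\begin{equation}\label{eq:ratio}
\frac{\sigma_i^-}{\sigma_i^+}=\frac{1-\Pr_+[S\text{ closed}\mid i\in S]}{1-\Pr_+[S\text{ closed}]} .
\end{equation}

The anchors give $H(v)\succeq H(\ones)\succeq\theta I$ when $p>2$, and $H(v)\succeq\theta I\oplus2I$ when $p<2$. So the edges with index $j$ have total leverage score at most $\kappa^2\|\beta_j\|^2/\theta=\frac12$. A closed set containing $i$ also contains an edge, other than $i$, with each of $\ell-1$ fixed indices. By Lemma~\ref{lem:volume} and a union bound over the choice of these edges,
\[
{\Pr}_+[i\in S,\ S\text{ closed}]\le2^{1-\ell}\sigma_i^+ .
\]
In the same way, $\Pr_+[S\text{ closed}]\le2^{-\ell}$. Substituting both bounds in \eqref{eq:ratio} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Suppose $b\le\ell-2$. Answer every query with the exact scores for $A(B_-)$. By Lemma~\ref{lem:cycle}, these answers are also valid for $A(B_+)$. The output then has the same distribution on both inputs. By Lemma~\ref{lem:sep}, it is balanced for one of them with probability at most $\frac12$. Hence $b>\ell-2\ge c_pK$.
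\end{proof}

\subsection{A lower bound on exact queries}\label{sec:exact}

Let $Q$ be an orthogonal $\ell\times\ell$ matrix with entries $\pm\ell^{-1/2}$, which exists because $\ell$ is a power of two. For a polynomial $\chi$ of degree $\ell$ with real roots $-x_1,\dots,-x_\ell\le0$, not all zero, put
\[
B[\chi]=Q\Diag(\sqrt{x_1},\dots,\sqrt{x_\ell})\,Q^\top .
\]
Every function of $B[\chi]$ has a constant diagonal. In particular its rows are nonzero. The \emph{type} of a row of $A(B)$ is edge, anchor or probe.

\begin{lemma}\label{lem:types}
Let $v\in[1,\kappa^2]^m$ be constant on each type. There is a number $t\ge4$, depending only on $v$, such that the exact answer for $A(B[\chi])$ depends on $\chi$ only through $\chi'(t)/\chi(t)$. This answer is constant on each type.
\end{lemma}

\begin{proof}
Write $B=B[\chi]$, and let $\alpha\le\kappa^2$ be the weight of the edges. For $p>2$ we have $H(v)=gI+\alpha B^2$. For $p<2$ the cross terms of each pair of anchors cancel, and $H(v)=(gI+\alpha B^2)\oplus g'I$. Here $g\ge\theta$ and $g'$ depend only on $v$. Let $t=g/\alpha\ge4$. Each leverage score is determined by $v$, the type of the row, and a diagonal entry of $(tI+B^2)^{-1}$ or of $B^2(tI+B^2)^{-1}$. These diagonal entries equal $\chi'(t)/(\ell\chi(t))$ and $1-t\chi'(t)/(\ell\chi(t))$, respectively.
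\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
Let $\chi_0(t)=\Ch_\ell(1+t/2)$, whose roots lie in $(-4,0)$. Run the algorithm on $A(B[\chi_0])$, and suppose that it stops after $T<\ell/4$ queries. By symmetry, Lemma~\ref{lem:types} and induction, every query is constant on each type. Let $t_1,\dots,t_T\ge4$ be the associated numbers, and define
\[
r(t)=\prod_{s\in[T]}\Big(1-\frac t{t_s}\Big)^2\Big(1+\frac t4\Big)^2,\qquad \chi_\pm=\chi_0\pm r .
\]
Then $\deg r<\ell$, $r(0)=1$ and $r'(0)\le T/2$. For $t\in[-4,0]$ we have $0\le(1-t/t_s)(1+t/4)\le1-t^2/16$, so $0\le r\le1$ on this interval.

The polynomial $\chi_0$ takes the values $\pm1$ alternately at $\ell+1$ points of $[-4,0]$. For $|\zeta|<1$, the polynomial $\chi_0+\zeta r$ therefore has all its $\ell$ roots in $[-4,0]$. By continuity, so do $\chi_+$ and $\chi_-$.

Recall that $\chi_0(0)=1$ and $\chi_0'(0)=\ell^2/2$. Thus $\chi_-$ has a simple root at $0$, so $B[\chi_-]$ is defined and singular. On the other hand $\chi_+(0)=2$, so $B[\chi_+]$ is invertible, and
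\[
\tr B[\chi_+]^{-2}=\frac{\chi_+'(0)}{\chi_+(0)}\le\frac{\ell^2+T}{4}\le\frac{\ell^2}2 .
\]
Since $B[\chi_+]^{-2}$ has a constant diagonal and $B[\chi_+]$ is symmetric, $B[\chi_+]$ is regular.

Each $t_s$ is a double root of $r$, so $\chi_\pm'/\chi_\pm$ agrees with $\chi_0'/\chi_0$ at every $t_s$. By Lemma~\ref{lem:types}, the algorithm makes the same queries and produces the same output on $A(B[\chi_+])$ and $A(B[\chi_-])$. This contradicts Lemma~\ref{lem:sep}. Hence $T\ge\ell/4\ge c_pK$.
\end{proof}

\subsection{One-sided approximations escape the lower bounds}\label{sec:one}

The hard matrices above differ in a single direction, and a one-sided approximation can afford to overweight it. The following proof is Lee's averaging argument \cite[Theorem~5.3.4]{Lee16} with a floor added.

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $\tau=\eps n/(2m)$, $T=\lceil4\ln(2m/n)/\eps\rceil$ and $w^{(0)}=\frac nm\ones$. Query $(w^{(t)})^\gamma$, and let $w^{(t+1)}$ be the maximum of the answer and $\tau$. Output $w=\frac1T\sum_{t<T}w^{(t)}$.

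All iterates lie in $[\tau,2]^m$, which gives the stated range. Their $\ell_1$ norms are at most $(1+\eps/8)n+m\tau\le(1+\eps)n$. The function
\[
g_i(w)=\ln\frac{\sigma_i(w^\gamma)}{w_i}=-\frac2p\ln w_i-\ln\min_{x:\,a_i^\top x=1}\sum_lw_l^\gamma(a_l^\top x)^2
\]
is convex, because the minimum is positive and concave in $w$. Moreover $g_i(w^{(t)})\le\ln(w_i^{(t+1)}/w_i^{(t)})+\eps/4$. Averaging gives $g_i(w)\le\frac1T\ln(2m/n)+\eps/4\le\eps/2$, so $\sigma(w^\gamma)\le(1+\eps)w$.
\end{proof}

\section{Conclusion}

For every fixed $p\ne2$ and $m\ge2n$, we have determined up to logarithmic factors how the range of the rescalings trades against the precision of the leverage scores. A range of $m^{|1/2-1/p|}$ suffices at every target accuracy. Any smaller range also suffices, but the precision and the number of symmetric queries must then grow at the rate \eqref{eq:K}.

Two questions remain. Our bound on precision holds for all algorithms, whereas our bound on the number of exact queries uses symmetry, and we do not know whether that assumption can be removed. We also do not know the optimal trade-off for one-sided approximations below the range in Proposition~\ref{prop:one}.

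\appendix
\section{Technical lemmas}\label{sec:app}

The facts below are standard. In each, $A$ is non-degenerate and $v,v'\in\R^m_{>0}$.

\begin{lemma}\label{lem:basic}
The scores $\sigma_i(v)$ sum to $n$, and rows that span a space of dimension $d$ have total score at most $d$. Moreover, $\sigma_i(v)\ge v_i(a_i^\top x)^2/(x^\top H(v)x)$ for every $x\ne0$.
\end{lemma}

\begin{proof}
The total score of a set $S$ is the trace of $H(v)^{-1/2}\big(\sum_{i\in S}v_ia_ia_i^\top\big)H(v)^{-1/2}$. This matrix is at most $I$, it equals $I$ for $S=[m]$, and its rank is the dimension spanned by $S$. The last claim is the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Volume sampling, see \cite{Lyo03}]\label{lem:volume}
Choose a set $S$ of $n$ rows with probability $\det(A_S)^2\prod_{i\in S}v_i/\det H(v)$. Then $\Pr[i\in S]=\sigma_i(v)$, and $\Pr[I\subseteq S]\le\prod_{i\in I}\sigma_i(v)$ for every set $I$ of rows.
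\end{lemma}

\begin{proof}
The distribution is determinantal with kernel $P=V^{1/2}AH(v)^{-1}A^\top V^{1/2}$, which means that $\Pr[I\subseteq S]=\det P_{I,I}$. Apply Hadamard's inequality to the positive semidefinite matrix $P_{I,I}$.
\end{proof}

\begin{lemma}\label{lem:logdet}
$\displaystyle\sum_i\sigma_i(v)\ln\frac{v_i'}{v_i}\le\ln\frac{\det H(v')}{\det H(v)}\le\sum_i\sigma_i(v)\Big(\frac{v_i'}{v_i}-1\Big)$.
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, the ratio of determinants is the mean of $\prod_{i\in S}v_i'/v_i$ under volume sampling. Jensen's inequality gives the lower bound. The upper bound is $\ln\det X\le\tr X-n$ for $X=H(v)^{-1/2}H(v')H(v)^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:phi}
If $x>0$ and $x-1-\ln x\le\Delta\le1$, then $|\ln x|\le3\sqrt\Delta$.
\end{lemma}

\begin{proof}
Let $y=|\ln x|$. The inequalities $e^y\ge1+y+y^2/2$ and $e^{-y}\ge(2-y)/(2+y)$ give $x-1-\ln x\ge y^2/(2+y)$. Hence $y\le\Delta+\sqrt{2\Delta}\le3\sqrt\Delta$.
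\end{proof}

\end{document}
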